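\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}

\begin{document}
\title[Laminated beams with one control]{One Venttsel-type boundary control steers the smooth states of a laminated beam of almost every length}
\author{Claude}
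\date{Autonomous unpublished manuscript}

\begin{abstract}
Bautista, Capistrano-Filho and L\'imaco studied an undamped laminated beam with three controls in Venttsel-type boundary conditions, and conjectured that one control can be removed. We prove that two can be removed if the data are sufficiently smooth and the length $L$ avoids a set of Hausdorff dimension zero. This holds for all positive material constants, and exactly in the times $T>2L(\sqrt{\rho_1/k}+2\sqrt{\rho_2/b})$. For generic parameters we also find the critical regularity of the data for each choice of active $L^2$ controls. With one of the three controls it is $D(\cA^3)$ for equal wave speeds and $D(\cA^5)$ for different speeds, where $\cA$ is the generator. Controlling all of $D(\cA)$ requires three controls and, contrary to the earlier statement, a positive time, whose infimum we compute.
\end{abstract}

\maketitle

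\section{Introduction}

\subsection{Model under consideration}
Hansen and Spies \cite{HS} described two Timoshenko beams bonded by a thin adhesive that lets them slip. We consider the undamped model, clamped at $x=0$ and driven through dynamic conditions at $x=L$:
\begin{equation}\label{sys}
\begin{cases}
\rho_1w_{tt}-k(w_x+\xi+s)_x=0,&x\in(0,L),\ t>0,\\
\rho_2\xi_{tt}-b\xi_{xx}+k(w_x+\xi+s)=0,&x\in(0,L),\ t>0,\\
\rho_2s_{tt}-bs_{xx}+3k(w_x+\xi+s)+\gamma s=0,&x\in(0,L),\ t>0,\\
w=\xi=s=0,&x=0,\\
w_{tt}+w_x+\xi+s=u_1,\quad \xi_{tt}+\xi_x=u_2,\quad s_{tt}+s_x=u_3,&x=L.
\end{cases}
\end{equation}
Here $w$ is the deflection, $\xi$ is the effective rotation and $s$ is proportional to the slip. The \emph{material constants} $\rho_1,\rho_2,k,b,\gamma$ are positive. To reduce the number of inputs we require
\[
u=(u_1,u_2,u_3)^\top=Bv,\qquad v\in[L^2(0,T)]^r,
\]
where $B$ is a real $3\times r$ matrix of rank $r\in\{1,2,3\}$.

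\medskip
\noindent\textbf{Null controllability problem with $r$ inputs:} \emph{Can $v$ bring the beam to rest? If so, how much time is needed, and how smooth must the initial state be?}

\subsection{Background}
Conditions such as those at $x=L$ are named after Venttsel \cite{Ve}. Here they represent the inertia of a body attached to the tip. The control problem for \eqref{sys} was introduced by Bautista, Capistrano-Filho and L\'imaco \cite{BCL}, and a related Rao--Nakra beam is treated in \cite{BCCSL}. Theorem 1.1 of \cite{BCL} states that three $L^2$ controls steer every state in the domain of the generator to zero. The authors conjecture that one control can be eliminated.

Two points in that statement need correction. It allows every $T>0$, which Theorem \ref{main2}(iv) below excludes. It also bounds the controls by the energy norm of the data, which \eqref{adm} excludes. We do not use the controllability results of \cite{BCL}.

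Control by one input is known for related systems. Akil, Chitour, Ghader and Wehbe \cite{ACGW} treat the two-equation Timoshenko beam with Dirichlet--Neumann conditions, in spaces that depend on arithmetic properties of the coefficients. Avdonin and de Teresa \cite{AT} treat wave equations with a common speed and a coupling of order zero. In both cases the modes are explicit. Hansen and Rajaram \cite{HR} study simultaneous control of a sandwich beam with distinct speeds, and \cite{DZ} explains the role of Diophantine conditions in networks of strings. For two rods joined by shear connectors, Ammari and Sini \cite{AS} obtain the sharp time with two forces and show that one force does not control the energy space.

In \eqref{sys}, two of the three speeds always coincide, and reflections mix the three families of waves. Thus the eigenfrequencies cluster, and they are not explicit. We use the classical moment method (see \cite{AI}). To exclude invisible modes we borrow an idea from metric graphs, used by Alon \cite{Al} following Kurasov and Sarnak: the phases are treated as independent variables of a secular polynomial. Our three phases depend on only two parameters, frequency and length, and we bridge this gap with Ax's transcendence theorem \cite{Ax}.

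\subsection{Main results and outline of the paper}
Write $y=(w,\xi,s)^\top$ and
\[
Ny=(w_x+\xi+s,\ \xi_x,\ s_x)^\top,\quad M=\diag(3\rho_1,3\rho_2,\rho_2),\quad K=\diag(3k,3b,b).
\]
On $V=\{y\in[H^1(0,L)]^3:y(0)=0\}$ consider the form
$\mathfrak a(y,y)=\int_0^L((Ny)^\top KNy+\gamma s^2)\,dx$.
The state $U=(y,y_t,y_t(L))$ belongs to
\[
\cH=V\times[L^2(0,L)]^3\times\R^3,\qquad
\|(y,z,\zeta)\|_\cH^2=\mathfrak a(y,y)+\int_0^Lz^\top Mz\,dx+\zeta^\top K\zeta .
\]
System \eqref{sys} reads $U_t=\cA U+(0,0,u)$, with
\[
D(\cA)=\{(y,z,\zeta)\in\cH:\ y\in[H^2(0,L)]^3,\ z\in V,\ \zeta=z(L)\}.
\]
Up to the order of the coordinates, this is the setting of \cite{BCL}. The operator $\cA$ is skew-adjoint, and we put $\cH_\sigma=D(|\cA|^\sigma)$.

For $\sigma\ge1$, we call \eqref{sys} \emph{$\sigma$-controllable in time $T$} if every $U_0\in\cH_\sigma$ admits a control $v\in[L^2(0,T)]^r$ with $U(T)=0$. By linearity, any two states of $\cH_\sigma$ can then be joined. The inverse speeds and the relevant times are
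\begin{gather*}
a_1=\sqrt{\rho_1/k},\qquad a_2=a_3=\sqrt{\rho_2/b},\\
T_3=2L\max(a_1,a_2),\qquad T_2=T_3+2La_2,\qquad T_1=2L(a_1+2a_2).
\end{gather*}

\begin{theorem}\label{main1}
Fix any material constants and any $B\in\R^3\setminus\{0\}$.
\begin{enumerate}
\item[(i)] For every $L>0$ outside a set of Hausdorff dimension zero, there is $\sigma<\infty$ such that \eqref{sys} is $\sigma$-controllable in every time $T>T_1$.
\item[(ii)] For any $L$ and $\sigma$, the system is not $\sigma$-controllable in time $T\le T_1$.
\end{enumerate}
\end{theorem}

In particular, any one of $u_1,u_2,u_3$ may serve as the only control, and no arithmetic condition on the speeds is needed. Exceptional lengths do occur in this generality: given $L$, one can take $B$ orthogonal to $Ky(L)$ for an eigenfunction $y$.

Now keep $r$ of the controls $u_1,u_2,u_3$ and set the others to zero. Define $\sigma_*$ by the following table.
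\begin{center}
\begin{tabular}{l|c|c}
active controls&$a_1=a_2$&$a_1\ne a_2$\\ \hline
$(u_1,u_2,u_3)$&1&1\\
$(u_1,u_2)$ or $(u_1,u_3)$&2&2\\
$(u_2,u_3)$&2&4\\
$u_1$, $u_2$ or $u_3$ alone&3&5
\end{tabular}
\end{center}

\begin{theorem}\label{main2}
For these choices of controls the following hold.
\begin{enumerate}
\item[(i)] If $1\le\sigma<\sigma_*$, then \eqref{sys} is not $\sigma$-controllable, whatever $L$ and $T$ are.
\item[(ii)] The system is $\sigma_*$-controllable in every time $T>T_r$, for all $L$ if $r=3$, and for all $L$ outside a countable set in each of these cases: $r=2$; $r=1$ and $a_1=a_2$; only $u_1$ is active and $a_1<a_2$.
\item[(iii)] Let $r=1$ and fix $\rho_2,k,b,\gamma$. For almost every $(\rho_1,L)$, the system is $\sigma$-controllable for all $\sigma>5$ and $T>T_1$.
\item[(iv)] Even with three controls, the system is not $1$-controllable in time $T<T_3$.
\end{enumerate}
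\end{theorem}

In all the positive statements, $U\in C([0,T];D(\cA))$ and $\|v\|_{L^2}\le C\|U_0\|_{\cH_\sigma}$. The case $r=3$ is the corrected form of \cite[Theorem 1.1]{BCL}. The case $r=2$ answers the conjecture made there: it fails on $D(\cA)$, and it holds on $D(\cA^2)$ for all but countably many lengths.

Section \ref{sec2} describes the spectrum and the solutions. Section \ref{sec3} reduces controllability to a lower bound for one scalar function and then proves both theorems. Section \ref{sec4} lists the questions that remain open.

\section{Well-posedness theory}\label{sec2}

We complexify all spaces. For real data, taking real parts gives real controls. Constants implied by $O$, $\lesssim$ and $\asymp$ do not depend on the frequency. We denote the standard basis of $\R^3$ by $e_1,e_2,e_3$ and put
\[
\kappa=k/b,\quad g=\gamma/b,\quad\lambda=2a_1\sqrt\kappa,\quad
\Sigma=\diag(1,\sqrt\kappa,\sqrt{3\kappa}),\quad e_+=\tfrac12(0,1,\sqrt3)^\top .
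\]
For a frequency $\omega$ we always write $h=1/\omega$.

\subsection{The homogeneous system}
The form $\mathfrak a$ is coercive on $V$, since $y$ is recovered from $Ny$ by integration. The map $y\mapsto(y,y(L))$ embeds $V$ compactly and densely in $[L^2(0,L)]^3\times\C^3$. Hence $\mathfrak a$ has a basis of real eigenfunctions $y_n$, $n\ge1$, with eigenvalues $\omega_n^2$, $0<\omega_1\le\omega_2\le\cdots$, orthonormal for
\[
(y,z)_0=\int_0^Ly^\top Mz\,dx+y(L)^\top Kz(L).
\]
Set $\omega_{-n}=-\omega_n$ and $y_{-n}=y_n$. The vectors $\Phi_n=2^{-1/2}(y_n/(i\omega_n),y_n,y_n(L))$, $n\ne0$, form an orthonormal basis of $\cH$, and $\cA\Phi_n=i\omega_n\Phi_n$. The eigenfunctions are the solutions with $y(0)=0$ of
\begin{equation}\label{ode}
\begin{gathered}
\varphi'+a_1^2\omega^2w=0,\qquad \xi''+a_2^2\omega^2\xi=\kappa\varphi,\qquad s''+(a_2^2\omega^2-g)s=3\kappa\varphi,\\
\varphi=w'+\xi+s,\qquad Ny(L)=\omega^2y(L).
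\end{gathered}
\end{equation}
For $c\in\C^3$, let $y^c$ solve \eqref{ode} with $y^c(L)=\Sigma c$. Define a $3\times3$ matrix by
\[
D(\omega)c=h\,\Sigma^{-1}y^c(0).
\]
Then $\omega D(\omega)$ is entire in $(\omega,L)$, even in $\omega$, real for real arguments, and equal to $I$ at $L=0$. The zeros of $\Delta(\omega)=\omega^3\det D(\omega)$ are the $\omega_n$. Put
\[
c_n=\omega_n\Sigma^{-1}y_n(L),\qquad \ell_n=-\Sigma Ky_n'(0)/(2\omega_n).
\]

\begin{lemma}\label{res}
We have $|c_n|\lesssim1$, $|\ell_n|\asymp1$ and
\begin{equation}\label{bio}
D(\omega_n)c_n=0,\qquad \ell_n^\top D(\omega_n)=0,\qquad \ell_n^\top D'(\omega_n)c_j=\delta_{nj}\quad\text{if }\omega_j=\omega_n.
\end{equation}
The matrix $D^{-1}$ has a simple pole at $\omega_n$ with residue $\sum_{\omega_j=\omega_n}c_j\ell_j^\top$, and $\Delta$ vanishes there to the order of the multiplicity of $\omega_n$.
\end{lemma}

\begin{proof}
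For $y=y_n$ let $E=|y'|^2+\omega_n^2(a_1^2w^2+a_2^2\xi^2+a_2^2s^2)$. By \eqref{ode}, $|E'|\lesssim E$. Since $\int_0^LE\asymp\omega_n^2$, we get $E\asymp\omega_n^2$ on $[0,L]$. The boundary conditions now give both bounds.

Computing $\mathfrak a(y^c,y_n)$ by parts in two ways gives
\[
2\omega\omega_n\,\ell_n^\top D(\omega)c=(\omega^2-\omega_n^2)(y^c,y_n)_0,
\]
and \eqref{bio} follows. So $D'(\omega_n)$ pairs the left and right kernels of $D(\omega_n)$ nondegenerately. The last assertions follow by taking the Schur complement in bases adapted to these kernels.
\end{proof}

To compute $D$, set $f=(h\varphi/a_1,\ \xi/\sqrt\kappa,\ s/\sqrt{3\kappa})^\top$. Then $w=-hf_1'/a_1$, and \eqref{ode} becomes $f''+\Lambda f=0$, $f'(L)=Rf(L)$, where
\[
\Lambda=\omega^2\diag(a_j^2)-\lambda\omega(e_1e_+^\top+e_+e_1^\top)-ge_3e_3^\top,\qquad R=\diag(-a_1^2,\omega^2,\omega^2).
\]
For $y=y^c$ we have $f(L)=\diag(\omega/a_1,1,1)c$. If $P$ is any invertible square root of $\Lambda$, solving for $f$ gives
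\begin{equation}\label{Dform}
D=X_+e^{iLP}Y_++X_-e^{-iLP}Y_-,
\end{equation}
where
\[
X_\pm=I-e_1e_1^\top\pm\frac{ih}{a_1}e_1e_1^\top P,\qquad Y_\pm=\frac h2(I\pm iP^{-1}R)\diag(\omega/a_1,1,1).
\]
For large $|\omega|$ we take $P=\omega Q$, where $Q=(h^2\Lambda)^{1/2}$ is holomorphic near $h=0$ and $Q(0)=\diag(a_j)$. Then $X_\pm$ and $Y_\pm$ are holomorphic and invertible near $h=0$, with values $\diag(\pm i,1,1)$ and $\frac12\diag(1/a_1,\pm i/a_2,\pm i/a_2)$ there. Since $Q$ is real symmetric for real $h$, Rellich's theorem \cite[Section II.6]{Ka} gives $P=\sum p_jv_jv_j^\top$, with $v_i^\top v_j=\delta_{ij}$, $v_j$ holomorphic near $h=0$, and $p_j=a_j\omega+O(1)$.

\begin{lemma}\label{sine}
There is $\tau_0>0$ such that:
\begin{enumerate}
\item[(a)] for $|\omega|\ge1$, the minors of order $4-r$ of $D$ are $O(e^{T_r|\im\omega|/2})$, $r=1,2,3$;
\item[(b)] $|\det D|\gtrsim e^{T_1|\im\omega|/2}$ for $|\im\omega|\ge\tau_0$;
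\item[(c)] each real unit interval far from $0$ contains a point $\nu$ such that $|\det D|\gtrsim1$ on $\nu+i[-\tau_0,\tau_0]$;
\item[(d)] the number of $\omega_n$ in a unit interval is uniformly bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{Dform} and the Cauchy--Binet formula, a minor of order $j$ is a combination, with bounded coefficients, of products of $j$ distinct factors among the six $e^{\pm iLp_i}$. This gives (a). In $\det D$ the coefficient of $e^{\pm iL(p_1+p_2+p_3)}$ is $\det X_\pm\det Y_\pm$, which gives (b). As $|\nu|\to\infty$, the translates $\det D(\nu+\cdot)$ form a normal family by (a), and no limit vanishes identically by (b). Every limit is therefore zero-free on some segment $x+i[-\tau_0,\tau_0]$ with $x\in[0,1]$, and (c) follows by contradiction. Jensen's formula on discs centred at $\nu+i\tau_0$ gives (d).
\end{proof}

\subsection{The nonhomogeneous system}
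Put $\beta=\Sigma KB$. If $U_0=\sum x_n\Phi_n$, the $n$-th coefficient of the unique mild solution $U(t)$ is
\begin{equation}\label{duh}
e^{i\omega_nt}\Big(x_n+\frac1{\sqrt2\,\omega_n}\int_0^te^{-i\omega_n\tau}c_n^\top\beta v(\tau)\,d\tau\Big).
\end{equation}
By Lemma \ref{sine}(d), the functions $e^{i\omega_nt}$ satisfy Bessel's inequality on bounded intervals. Since $|c_n|\lesssim1$,
\begin{equation}\label{adm}
\|e^{-t'\cA}U(t')-e^{-t\cA}U(t)\|_{\cH_1}\le C_T\|v\|_{L^2(t,t')},\qquad0\le t\le t'\le T.
\end{equation}
Thus $U\in C([0,T];D(\cA))$ when $U_0\in D(\cA)$. Moreover, any control that steers $U_0$ to zero satisfies $\|U_0\|_{\cH_1}\le C_T\|v\|_{L^2}$.

\section{Controllability properties}\label{sec3}

\subsection{Observability inequality and a spectral criterion}
Write $\hat v(\omega)=\int v(t)e^{-i\omega t}dt$. By \eqref{duh}, $v$ steers $\sum x_n\Phi_n$ to zero if and only if
\begin{equation}\label{mom}
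c_n^\top\beta\,\hat v(\omega_n)=-\sqrt2\,\omega_nx_n\quad\text{for all }n.
\end{equation}
By the usual duality \cite{DR}, $\sigma$-controllability in time $T$ is equivalent to
\begin{equation}\label{obs}
\sum|\omega_n|^{2-2\sigma}|x_n|^2\lesssim\int_{-T/2}^{T/2}|\beta^\top G_x(t)|^2dt,\qquad G_x(t)=\sum x_nc_ne^{i\omega_nt},\quad x\in\ell^2.
\end{equation}
In that case the controls can be chosen with $\|v\|_{L^2}\lesssim\|U_0\|_{\cH_\sigma}$.

Let $\mathbf n_1,\dots,\mathbf n_q$, $q=3-r$, be a real orthonormal basis of $\cN=\ker\beta^\top$, and set
\[
m(\omega)=|D(\omega)\mathbf n_1\wedge\dots\wedge D(\omega)\mathbf n_q|,
\]
with $m=1$ if $q=0$. This function is even, and it vanishes exactly when $D(\omega)$ is not injective on $\cN$. If $r=1$, then $m=|\beta^\top\adj D|/|\beta|$.

\begin{proposition}\label{crit}
If $T>T_r$ and
\begin{equation}\label{low}
\inf_n|\omega_n|^{\sigma-1}m(\omega_n)>0,
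\end{equation}
then \eqref{sys} is $\sigma$-controllable in time $T$. If $r=1$, both conditions are also necessary.
\end{proposition}

\begin{proof}
\emph{Sufficiency.} Let $\Pi_n$ be a real $3\times q$ matrix whose columns are an orthonormal basis of $D(\omega_n)\cN$. Define a vector function $\Psi_n$ by
\[
\Psi_n(\omega)^\top c=(\omega/\omega_n)^{q+1}\det\big[(\Pi_n,\ell_n)^\top D(\omega)(\mathbf n_1,\dots,\mathbf n_q,c)\big].
\]
By Lemma \ref{sine}(a), $\Psi_n$ is entire of type at most $T_r/2$, and $|\Psi_n(\omega)|\lesssim(1+|\omega-\omega_n|)^3$ for $|\im\omega|\le1$. It annihilates $\cN$, so it takes values in the range of $\beta$. By \eqref{bio}, $\Psi_n(\omega_n)=0$ and $\Psi_n(\omega_j)^\top c_j=0$ for all $j$. Differentiating the last row of the determinant gives
\[
\Psi_n'(\omega_n)^\top c_j=\pm m(\omega_n)\delta_{nj}\quad\text{if }\omega_j=\omega_n.
\]
Let $\chi$ be the Fourier transform of a smooth function supported in $|t|<(T-T_r)/2$, with $\chi(0)=1$. Then
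\[
F_n(\omega)=\pm\frac{\chi(\omega-\omega_n)\Psi_n(\omega)}{m(\omega_n)(\omega-\omega_n)}
\]
has type at most $T/2$ and satisfies $c_j^\top F_n(\omega_j)=\delta_{nj}$ for all $j$. On $\R$ we have $|F_n(\omega)|\lesssim m(\omega_n)^{-1}(1+|\omega-\omega_n|)^{-2}$. Put $F=-\sqrt2\sum e^{i\omega_nT/2}\omega_nx_nF_n$. The Cauchy--Schwarz inequality, Lemma \ref{sine}(d) and \eqref{low} give
\[
\|F\|_{L^2(\R)}^2\lesssim\sum\frac{\omega_n^2|x_n|^2}{m(\omega_n)^2}\lesssim\|U_0\|_{\cH_\sigma}^2.
\]
By the Paley--Wiener theorem, $e^{-i\omega T/2}F=\beta\hat v$ for some $v\in[L^2(0,T)]^r$. This $v$ solves \eqref{mom}.

\emph{Necessity for $r=1$.} Since \eqref{mom} is solvable for every $U_0=\Phi_n$, all $\beta^\top c_n$ are nonzero and the $\omega_n$ are distinct. By Lemma \ref{res}, $\adj D(\omega_n)=(\det D)'(\omega_n)c_n\ell_n^\top$, so
\[
|\Delta'(\omega_n)\beta^\top c_n|\asymp|\omega_n|^3m(\omega_n).
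\]
Let $v$ steer $\Phi_n$ to zero, with $\|v\|\lesssim|\omega_n|^\sigma$. By \eqref{mom}, the function $\Xi(\omega)=(\omega-\omega_n)e^{i\omega T/2}\hat v(\omega)/\Delta(\omega)$ is entire, and
\[
0\ne|\Xi(\omega_n)|\asymp\omega_n^{-2}m(\omega_n)^{-1}.
\]
For large $|n|$, surround $\omega_n$ by a rectangle of bounded size whose sides are given by Lemma \ref{sine}(b),(c). The maximum principle yields $|\Xi(\omega_n)|\lesssim|\omega_n|^{\sigma-3}$, which proves \eqref{low}.

If $T\le T_1$ and $n$ is fixed, then $\Xi=O(|\omega|^{-2})$ for $|\im\omega|\ge\tau_0$ and on the segments of Lemma \ref{sine}(c). The maximum principle and Liouville's theorem give $\Xi\equiv0$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{main1}}
Part (ii) is contained in Proposition \ref{crit}. For part (i) we use Ax's theorem \cite[Theorem 3]{Ax} in this form: \emph{if $\phi_1,\dots,\phi_d$, $d\ge1$, are holomorphic germs in one variable, linearly independent over $\mathbb Q$ modulo constants, then $\C(\phi_1,\dots,\phi_d,e^{\phi_1},\dots,e^{\phi_d})$ has transcendence degree at least $d+1$ over $\C$.}

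Consider an interval $J\subset(0,\infty)$ on which $P=\sum p_jv_jv_j^\top$ is an invertible analytic square root of $\Lambda$, with $v_j$ real and orthonormal. The $p_j$ may be imaginary. For $z\in(\C\setminus\{0\})^3$, define $D(\omega,z)$ and $m(\omega,z)$ by replacing $e^{iLP}$ in \eqref{Dform} with $Z=\sum z_jv_jv_j^\top$. For $\zeta$ in the unit torus $\mathbb T^3$, write $\zeta e^{iLp}=(\zeta_je^{iLp_j})_j$.

\begin{lemma}\label{rigid}
Let $r=1$ and $\zeta\in\mathbb T^3$. No positive analytic function $L(\omega)$ satisfies $m(\omega,\zeta e^{iL(\omega)p(\omega)})=0$ throughout $J$.
\end{lemma}

\begin{proof}
\emph{Step 1: the wave numbers.} For $\omega>0$ consider the equation
\begin{equation}\label{disp}
h^2\mu=a_2^2-a_1^2+a_1^2\kappa\Big(\frac1\mu+\frac3{\mu-g}\Big).
\end{equation}
By monotonicity it has one simple root in each of $(-\infty,0)$, $(0,g)$ and $(g,\infty)$. Each root gives the eigenvalue $a_2^2\omega^2-\mu$ of $\Lambda$, with eigenvector
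\begin{equation}\label{evec}
\Big(1,\ \frac{\lambda\omega}{2\mu},\ \frac{\sqrt3\lambda\omega}{2(\mu-g)}\Big)^\top.
\end{equation}
In this proof we label the eigenvalues so that $p_1^2>p_2^2>p_3^2$. Then $p_1^2>0$, and $p_1$, $p_2^2$, $p_3^2$, $v_j$ are real and analytic on all of $(0,\infty)$. With $x=a_2^2\omega^2$,
\[
\det\Lambda=a_1^2\omega^2\big(x^2-(g+4\kappa)x+\kappa g\big).
\]
The quadratic has a simple root in $(0,g)$ and another in $(g,\infty)$. So $p_2^2$ and $p_3^2$ have simple zeros, at different points. Hence none of $p_2^2$, $p_3^2$, $p_2^2p_3^2$ is a square in the field $\mathcal M$ of functions meromorphic near $(0,\infty)$, and
\begin{equation}\label{indep}
1,\ p_2,\ p_3,\ p_2p_3\quad\text{are linearly independent over }\mathcal M.
\end{equation}
In particular, $p_1,p_2,p_3$ are linearly independent over $\C$.

Let $\tilde\beta=\diag(a_1h,1,1)\beta$ and $b_j=\tilde\beta^\top v_j$. By \eqref{evec}, $b_j$ is a nonvanishing multiple of
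\[
a_1\beta_1h^2+\frac{\lambda\beta_2}{2\mu}+\frac{\sqrt3\lambda\beta_3}{2(\mu-g)}.
\]
By \eqref{disp}, $h^2$ is a rational function of $\mu$ with a double pole at $0$. The expression above is thus a nonzero rational function of the nonconstant function $\mu$. Therefore $b_j\not\equiv0$.

\emph{Step 2: the reflection matrices.} Put $R_{ij}=v_i^\top Rv_j$, and expand in the basis \eqref{indep}. The coefficient of $p_2$ in $e_1^\top Pe_1$ is $(e_1^\top v_2)^2\ne0$. The coefficient of $p_2p_3$ in $\det(P-iR)$ is $p_1-iR_{11}\neq0$. Neither function vanishes identically, and this remains true for $P^{(j)}=P-2p_jv_jv_j^\top$ in place of $P$. After shrinking $J$, the matrices $X_-$ and $Y_-$ are invertible, and
\[
\cS_0:=X_-^{-1}X_+=I-\frac{2e_1e_1^\top P}{e_1^\top Pe_1},\qquad \cS_L:=Y_+Y_-^{-1}=2(P-iR)^{-1}P-I.
\]
Their diagonal entries in the basis $(v_j)$ are
\[
(\cS_0)_{jj}=\frac{e_1^\top P^{(j)}e_1}{e_1^\top Pe_1}\not\equiv0,\qquad
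(\cS_L)_{jj}=-\frac{\det(P^{(j)}-iR)}{\det(P-iR)}\not\equiv0.
\]
The substitution $\mathbf x=Y_-c$ shows that $m(\omega,z)=0$ if and only if
\begin{equation}\label{scat}
(I+Z\cS_0Z\cS_L)\mathbf x=0,\qquad \mathcal O\mathbf x=0,\qquad\text{where }\mathcal O=\tilde\beta^\top(P-iR)^{-1}P,
\end{equation}
has a solution $\mathbf x\ne0$.

We claim that $\mathcal Ov_j\not\equiv0$, that is, $\tilde\beta^\top\adj(P-iR)v_j\not\equiv0$. For $j=1$ the coefficient of $p_2p_3$ is $b_1$. For $j=2$ the coefficient of $p_3$ is $b_2(p_1-iR_{11})+ib_1R_{12}$, whose real part is $b_2p_1$. The case $j=3$ is symmetric. The claim follows from Step 1.

\emph{Step 3: two algebraic relations.} Suppose that $L(\omega)$ exists, and let $z^*=\zeta e^{iL(\omega)p(\omega)}$. Let $\F$ be the field generated over $\C$ by $\omega$, the $p_j$ and the entries of the $v_j$. It is algebraic over $\C(\omega)$. The $3\times3$ minors of the $4\times3$ system \eqref{scat} belong to $\F[z_1,z_2,z_3]$ and vanish at $z^*$. One of them is $\mathcal P=\det(I+Z\cS_0Z\cS_L)\neq0$.

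We claim that $\F(z^*)$ has transcendence degree at most $1$ over $\F$. Otherwise the ideal of relations of $z^*$ is a prime of height one, hence principal, and the minors have a nonconstant common factor $\mathcal Q$. Choose $j$ such that $\mathcal Q$ involves $z_j$. By Cauchy--Binet, $\mathcal P$ has degree at most $2$ in $z_j$. Its restriction to the $z_j$-axis is $1+(\cS_0)_{jj}(\cS_L)_{jj}z_j^2$, which has degree $2$. So no factor of $\mathcal P$ loses degree in $z_j$ under this restriction, and $\mathcal Q$ has a zero on that axis over the algebraic closure of $\F$.

At this zero, \eqref{scat} has a solution $\mathbf x\ne0$. The first equation forces $\mathbf x$ to be a multiple of $v_j$. The second then contradicts Step 2.

\emph{Step 4: conclusion.} By Step 3, $\F(L,z^*)$ has transcendence degree at most $3$ over $\C$. Ax's theorem for $\phi_j=iLp_j$ gives $n\in\Z^3\setminus\{0\}$ such that $L\,n\cdot p$ is constant. Since $n\cdot p\not\equiv0$, we get $L\in\F$. The transcendence degree is then at most $2$, so by Ax's theorem no two of the $\phi_j$ are independent modulo constants. Hence $L\,n\cdot p=C$ and $L\,n'\cdot p=C'$ for linearly independent $n,n'\in\Z^3$ and nonzero constants $C,C'$. Thus $(C'n-Cn')\cdot p\equiv0$, contrary to Step 1.
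\end{proof}

\begin{corollary}\label{count}
For any material constants and any $B$, and for all $L$ outside a countable set, $m(\omega)>0$ for every $\omega>0$.
\end{corollary}

\begin{proof}
Deleting columns of $B$ enlarges $\cN$, so we may take $r=1$. The zeros of $m^2$ in $(\omega,L)\in(0,\infty)^2$ form a real analytic set. By the curve selection lemma it is discrete, unless it contains an analytic graph $L=L(\omega)$ or a segment on which $\omega$ is constant. Lemma \ref{rigid} excludes a graph. On a segment, $\Delta$ would vanish identically in $L$, whereas $\Delta=1$ at $L=0$.
\end{proof}

By Proposition \ref{crit} and Corollary \ref{count}, the next lemma completes the proof of Theorem \ref{main1}.

\begin{lemma}
Let $r=1$. For every $L$ outside a set of Hausdorff dimension zero, there is $A$ such that $m(\omega)\ge\omega^{-A}$ for all large $\omega$.
\end{lemma}

\begin{proof}
We use the structure $\R_{\rm an}$ generated by semialgebraic sets and restricted analytic functions. It is o-minimal and polynomially bounded \cite{DM}. Thus the members of a definable family of subsets of $\R$ have boundedly many components, and a positive definable function of $\nu$ exceeds some power $\nu^{-A}$ for all large $\nu$.

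Choose $\omega_*\geq1$ such that $p_j>0$ and $\det X_+\det Y_+\ne0$ for $\omega>\omega_*$. For each $\zeta\in\mathbb T^3$, the zeros of $m(\omega,\zeta e^{iLp(\omega)})$ in $(\omega_*,\infty)\times(0,\infty)$ are discrete. Indeed, Lemma \ref{rigid} excludes graphs. For fixed $\omega$, the function $\det D(\omega,\zeta e^{iLp})$ is an exponential sum in $L$ with nonzero top coefficient, which excludes segments.

Fix a compact interval $J_0\subset(0,\infty)$ and an integer $l\ge1$. For $\nu>\omega_*$, $L_0\in J_0$, $\zeta\in\mathbb T^3$ and $t\in[0,1]$, put
\[
\mathcal G(\nu,L_0,\zeta;t)=\min_{\nu\le\omega\le\nu+1}m\big(\omega,\ \zeta e^{i(L_0+t/\nu)p(\omega)-iL_0p(\nu)}\big).
\]
The $p_j$ and $v_j$ are semialgebraic. The exponents are bounded, because $p_j=O(\omega)$ and $p_j'=O(1)$. So $\mathcal G$ is continuous and definable in $\R_{\rm an}$. It has finitely many zeros in $t$ when the other variables are fixed. By compactness, the definable function
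\[
\nu\longmapsto\min_{L_0,\ \zeta,\ 0\le t_0\le1-\nu^{-l}}\ \ \max_{t_0\le t\le t_0+\nu^{-l}}\mathcal G(\nu,L_0,\zeta;t)
\]
is positive. Hence it exceeds $\nu^{-A_l}$ for some $A_l>0$ and all large $\nu$. The set $\{t:\mathcal G\le\nu^{-A_l}\}$ is then a union of boundedly many intervals, each of length at most $\nu^{-l}$.

Take $\zeta=e^{iL_0p(\nu)}$ and cover $J_0$ by $O(\nu)$ intervals $[L_0,L_0+1/\nu]$. We find that
\[
\{L\in J_0:\ \min\nolimits_{[\nu,\nu+1]}m\le\nu^{-A_l}\}
\]
is covered by $O(\nu)$ intervals of length $\nu^{-l-1}$. The lengths that belong to this set for infinitely many integers $\nu$ form a set of Hausdorff dimension at most $2/(l+1)$. A length in $J_0$ for which the conclusion fails has this property for every $l$. Exhausting $(0,\infty)$ by countably many $J_0$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{main2}}
For $r=3$ we have $m=1$, and Proposition \ref{crit} applies directly. For the other positive assertions, Corollary \ref{count} shows that it is enough to prove \eqref{low} for large $n$.

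\subsubsection*{Step 1: equal speeds}
Let $a_1=a_2=a$, and put
\[
\Omega=\sqrt\kappa\,(e_1e_+^\top-e_+e_1^\top),\qquad H_0=-\kappa e_1e_1^\top+3\kappa e_+e_+^\top+ge_3e_3^\top.
\]
By \eqref{ode}, the function $z(t)=e^{-t\Omega}\Sigma^{-1}y^c(L-t)$ satisfies
\[
z''+a^2\omega^2z=e^{-t\Omega}H_0e^{t\Omega}z,\qquad z(0)=c,\quad z'(0)=-\omega^2c+O(|c|).
\]
Duhamel's formula first gives $z(t)=-a^{-1}\omega\sin(a\omega t)c+O(|c|)$. Insert this into the same formula and integrate the oscillating term by parts. On horizontal strips we obtain
\begin{equation}\label{equal}
D=e^{L\Omega}\Big[-\frac{\sin aL\omega}{a}I+h\cos(aL\omega)\Big(I+\frac H{2a^2}\Big)\Big]+O(h^2),\qquad H=\int_0^Le^{-t\Omega}H_0e^{t\Omega}dt.
\end{equation}

The matrix $H$ is symmetric. We claim that for $L$ outside a discrete set no eigenvector of $H$ has a zero coordinate. This says that $\det(e_j,He_j,H^2e_j)\ne0$ for $j=1,2,3$, so by analyticity it suffices to check small $L>0$.

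We have $H_0e_1=-\kappa e_1$. On $e_1^\perp$, the matrix $H_0$ is positive definite with a nonzero off-diagonal entry. So $H_0$ has simple spectrum, and its two eigenvectors in $e_1^\perp$ are orthogonal to none of $e_2,e_3,e_+$. Since $H=Le^{-L\Omega/2}(H_0+O(L^2))e^{L\Omega/2}$, the eigenvectors of $H$ are $e-\frac L2\Omega e+O(L^2)$, with $e$ an eigenvector of $H_0$. All their coordinates are nonzero for small $L>0$, as claimed.

Since $\det D(\omega_n)=0$, \eqref{equal} shows that $\omega_n\sin aL\omega_n$ is bounded. So $\omega_nD(\omega_n)$ is bounded, and its limit points have the form $\pm e^{L\Omega}(H-tI)/(2a^2)$ with $t\in\R$. These matrices are injective on $\cN$, because $\cN\subset e_j^\perp$ when $u_j$ is active. Hence $m(\omega_n)\gtrsim\omega_n^{-q}$ for large $n$. This proves (ii) for equal speeds.

\subsubsection*{Step 2: expansions for different speeds}
Let $a_1\ne a_2$. On $e_1^\perp$, the matrix
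\[
W=ge_3e_3^\top+\frac{\lambda^2}{a_1^2-a_2^2}e_+e_+^\top
\]
has a nonzero off-diagonal entry. It therefore has eigenvalues $\mu_2\ne\mu_3$, with orthonormal eigenvectors $\tilde e_2,\tilde e_3$ orthogonal to neither $e_2$ nor $e_3$. They are not orthogonal to $e_+$ either, since they would then be eigenvectors of $ge_3e_3^\top$. Thus
\[
\lambda_j=\frac{\lambda\,e_+^\top\tilde e_j}{a_1(a_1^2-a_2^2)}\ne0,\qquad j=2,3.
\]
For different speeds, coordinates will now refer to the basis $(e_1,\tilde e_2,\tilde e_3)$.

An eigenvector $x_1e_1+x'$ of $\Lambda$, with $x'\perp e_1$ and eigenvalue $a_2^2\omega^2-\mu$, $\mu$ bounded, is determined by
\[
x_1=\frac{h\lambda e_+^\top x'}{a_1^2-a_2^2+h^2\mu},\qquad
\Big(ge_3e_3^\top+\frac{\lambda^2e_+e_+^\top}{a_1^2-a_2^2+h^2\mu}\Big)x'=\mu x'.
\]
The implicit function theorem in $h^2$ shows that, for $j=2,3$, the vector $v_j$ has first coordinate $a_1\lambda_jh+O(h^3)$ and component $\tilde e_j+O(h^2)$ in $e_1^\perp$. Also $v_1=e_1+O(h)$. With $\mu_1=-\lambda^2/(a_1^2-a_2^2)$ and $\theta_j=L\mu_j/(2a_j^2)$, we have
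\begin{equation}\label{phase}
Lp_j=a_j(L\omega-\theta_jh)+O(h^3),\quad j=1,2,3,\qquad\theta_2\ne\theta_3.
\end{equation}
For $i,j\in\{2,3\}$, formula \eqref{Dform} reads
\begin{align*}
D_{11}&=(h\cos LP-a_1^{-2}Q\sin LP)_{11},&D_{1j}&=-a_1^{-1}(\cos LP+hQ\sin LP)_{1j},\\
D_{j1}&=a_1^{-1}(\cos LP+ha_1^2Q^{-1}\sin LP)_{j1},&D_{ij}&=(h\cos LP-Q^{-1}\sin LP)_{ij}.
\end{align*}
If $F=\sum\phi_iv_iv_i^\top$ and $\Phi=\max|\phi_i-\phi_j|$, the form of the $v_i$ gives
\[
F_{ii}=\phi_i+O(h^2\Phi),\quad F_{23}=O(h^2\Phi),\quad F_{1j}=a_1\lambda_jh(\phi_j-\phi_1)+O(h^3\Phi)\quad(j=2,3).
\]
Put $S_j=\sin Lp_j$, $C_j=\cos Lp_j$, $\delta=|h|+\max|S_j|$ and $\varrho=|h|\delta+\max|C_i-C_j|$. On horizontal strips, for $i=1,2,3$ and $j=2,3$, we obtain
\begin{equation}\label{exp}
\begin{aligned}
D_{ii}&=hC_i-S_i/a_i+O(h^2\delta),\qquad D_{23},D_{32}=O(h^2\delta),\\
D_{1j}&=-h\lambda_j\big[C_j-C_1+h(a_2S_j-a_1S_1)\big]+O(h^3\varrho),\\
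D_{j1}&=h\lambda_j\big[C_j-C_1+h(a_1^2S_j/a_2-a_1S_1)\big]+O(h^3\varrho).
\end{aligned}
\end{equation}

Let now $\omega\to+\infty$ along the real axis. By \eqref{phase}, $S_2-S_3=O(h)$ and $C_2-C_3=O(h\delta)$. Moreover,
\begin{equation}\label{sep}
|D_{22}|+|D_{33}|\gtrsim h.
\end{equation}
Indeed, if both entries are $O(h)$, then $S_2=O(h)$ and $|D_{22}-D_{33}|=|\theta_2-\theta_3|h+O(h^2)$.

Call a sequence $\omega\to+\infty$ \emph{resonant} if $\delta=O(h)$ along it. We can then write $Lp_j=\pi n_j+a_jh(1-d_j)$, with integers $n_1$, $n_2=n_3$ and bounded $d_j$. With $\alpha=a_1/a_2$, \eqref{phase} gives
\begin{equation}\label{dd}
d_2-d_3=\theta_2-\theta_3+O(h^2),\qquad d_1-d_2=\theta_1-\theta_2+\frac{\pi^2n_2(n_1-\alpha n_2)}{a_1a_2L}+O(h^2).
\end{equation}
Passing to a subsequence, we assume that $\epsilon_j=(-1)^{n_j}$ is constant. Then $D_{ii}=\epsilon_ihd_i+O(h^3)$ and $D_{23},D_{32}=O(h^3)$. In the \emph{even} case $\epsilon_1=\epsilon_2$ we have $\varrho=O(h^2)$, and Taylor expansion in \eqref{exp} yields
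\begin{equation}\label{even}
\begin{aligned}
D_{1j}&=-\tfrac12\epsilon_1\lambda_jh^3\big(a_1^2d_1^2-a_2^2d_j^2+a_2^2-a_1^2\big)+O(h^5),\\
D_{j1}&=\tfrac12\epsilon_1\lambda_jh^3\big(a_1^2d_1^2+\Gamma(d_j)\big)+O(h^5),
\end{aligned}
\end{equation}
where $\Gamma(d)=a_1^2(1-2d)-a_2^2(1-d)^2$. In the \emph{odd} case $\epsilon_1=-\epsilon_2$,
\begin{equation}\label{odd}
D_{1j}=2\epsilon_1\lambda_jh+O(h^3),\qquad D_{j1}=2\epsilon_2\lambda_jh+O(h^3).
\end{equation}
Finally, we record the following test.
\begin{enumerate}
\item[(R)] If $\min(|S_1|,|S_2|)=O(h)$ and $C_2-C_1=O(h\delta)$, the sequence is resonant and even.
\end{enumerate}
It holds because $|S_1^2-S_2^2|\le2|C_2-C_1|$ gives $\delta^2=O(h\delta)$.

\subsubsection*{Step 3: two controls, different speeds}
For $(u_1,u_2)$ or $(u_1,u_3)$, the line $\cN$ is spanned by $e_3$ or $e_2$. Both coordinates of this vector along $\tilde e_2,\tilde e_3$ are nonzero. So \eqref{exp} and \eqref{sep} give $m\gtrsim h$.

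For $(u_2,u_3)$ we have $m=|De_1|$. Suppose that $m=o(h^3)$ along a sequence. The bounds on $D_{11}$ and $D_{21}$ allow us to apply (R). Then $d_1\to0$, and \eqref{even} gives $\Gamma(d_2),\Gamma(d_3)\to0$. By \eqref{dd}, the quadratic $\Gamma$ has two roots that differ by $L(\mu_2-\mu_3)/(2a_2^2)$. This happens for at most one $L$. For all other lengths, $m\gtrsim h^3$ at high frequency.

\subsubsection*{Step 4: one control, different speeds}
Suppose that $m\le\eta h^4$ along a sequence, where $h^2\le\eta\to0$. We show that a subsequence is resonant, with $d_1-d_2$ within $O(\eta^{1/3})$ of a fixed finite set.

\emph{The control $u_1$.} The $2\times2$ minors of the last two columns of $D$ are $O(\eta h^4)$. In particular $D_{22}D_{33}=O(h^4)$. By symmetry we may assume $|D_{33}|\ge|D_{22}|$. Then \eqref{sep} gives $|D_{33}|\gtrsim h$ and $D_{22}=O(h^3)$, so $S_2=O(h)$. The minor $D_{12}D_{33}-D_{13}D_{32}$ gives
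\[
D_{12}=O(\eta h^3+h^2\delta\varrho).
\]
Hence $C_2-C_1=O(h\delta)$, and (R) applies. Now $d_2=O(h^2)$ and $D_{12}=O(\eta h^3)$, so by \eqref{even}
\[
a_1^2d_1^2+a_2^2-a_1^2=O(\eta).
\]
This is impossible if $a_1<a_2$. In that case $m\gtrsim h^4$ at high frequency, which completes (ii). If $a_1>a_2$, we get $d_1-d_2=\pm\sqrt{1-\alpha^{-2}}+O(\eta)$.

\emph{The control $u_2$ or $u_3$.} Here $\beta=\beta_2\tilde e_2+\beta_3\tilde e_3$ with $\beta_2\beta_3\ne0$. Also $\beta_2\lambda_2+\beta_3\lambda_3\ne0$, because $\beta^\top e_+\ne0$. The minors of the pair
\[
\mathbf x=De_1,\qquad\mathbf y=D(\beta_3\tilde e_2-\beta_2\tilde e_3)
\]
are $O(\eta h^4)$. We have $|\mathbf y_2|+|\mathbf y_3|\gtrsim h$ and $\mathbf x_2,\mathbf x_3,\mathbf y_1=O(h\varrho)$. Thus $D_{11}=O(h^3+h\varrho^2)$, and so $S_1=O(h)$. The minor $\mathbf x_2\mathbf y_3-\mathbf x_3\mathbf y_2$ gives
\begin{equation}\label{star}
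\beta_2D_{21}D_{33}+\beta_3D_{31}D_{22}=O(\eta h^4+h^3\delta\varrho).
\end{equation}
Suppose that $\delta/h\to\infty$ along a subsequence. Then $|S_2|\sim\delta$ and $\varrho\sim|C_2-C_1|\gtrsim\delta^2$. For $j=2,3$ we get $D_{j1}\sim h\lambda_j(C_2-C_1)$ and $D_{jj}\sim-S_2/a_2$. The left side of \eqref{star} then has size $h\delta\varrho\gtrsim h\delta^3$, a contradiction. So the sequence is resonant.

In the even case, $d_1=O(h^2)$ and \eqref{star} becomes
\[
\beta_2\lambda_2\Gamma(d_2)d_3+\beta_3\lambda_3\Gamma(d_3)d_2=O(\eta).
\]
By \eqref{dd}, the left side is, up to $O(h^2)$, a fixed cubic in $d_2$ with leading coefficient $-a_2^2(\beta_2\lambda_2+\beta_3\lambda_3)\neq0$. So $d_2$ is within $O(\eta^{1/3})$ of one of its real roots.

In the odd case, \eqref{odd} and \eqref{star} give $\beta_2\lambda_2d_3+\beta_3\lambda_3d_2=O(h^2)$. Using also \eqref{dd} and the minor $\mathbf x_1\mathbf y_2-\mathbf x_2\mathbf y_1$, we find
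\[
d_2=\frac{\beta_2\lambda_2(\theta_2-\theta_3)}{\beta_2\lambda_2+\beta_3\lambda_3}+O(h^2),\qquad
\beta_3d_1d_2=4\lambda_2(\beta_3\lambda_2-\beta_2\lambda_3)+O(h^2).
\]
The limit of $d_2$ is nonzero, so $d_1$ and $d_2$ are both determined up to $O(h^2)$.

\emph{Proof of (iii).} Fix $L$ and $0<\varepsilon<1$, and use $\alpha\neq1$ as a parameter in place of $\rho_1$. Suppose that $m\le h^{4+\varepsilon}$ along a sequence. By the above and \eqref{dd}, infinitely many pairs $(n_1,n_2)$, $n_2\geq1$, satisfy
\begin{equation}\label{dioph}
\dist\big(n_2(n_1-\alpha n_2),\ \mathcal R(\alpha)\big)\le n_2^{-\varepsilon/4}.
\end{equation}
Here $\mathcal R(\alpha)$ is a finite set with semialgebraic graph. Away from finitely many $\alpha$, it is locally given by finitely many analytic functions.

Work on a compact interval of such $\alpha$. These functions have bounded derivatives, whereas $n_2(n_1-\alpha n_2)$ has derivative $-n_2^2$. So for large $n_2$, \eqref{dioph} defines a set of measure $O(n_2^{-2-\varepsilon/4})$, which is nonempty for only $O(n_2)$ values of $n_1$. By the Borel--Cantelli lemma, for almost every $\alpha$ we have $m>h^{4+\varepsilon}$ for all large $\omega$.

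Take the intersection over rational $\varepsilon$. The exceptional sets are Borel, since $m$ is continuous in $(\omega,\rho_1,L)$. Fubini's theorem, Corollary \ref{count} and Proposition \ref{crit} now give (iii).

\subsubsection*{Step 5: proof of (i)}
By \eqref{equal} and \eqref{exp}, on horizontal strips
\begin{equation}\label{lead}
D(\omega)=-\diag(a_j^{-1}\sin a_jL\omega)\,\Theta+O(h),
\end{equation}
where $\Theta=e^{L\Omega}$ for equal speeds and $\Theta=I$ otherwise. Dirichlet's theorem gives a sequence $\nu\to\infty$ with $\dist(a_jL\nu,2\pi\Z)=O(1/\nu)$ for all $j$. Fix a large constant $A$. For large $\nu$, on the circle $|\omega-\nu|=A/\nu$,
\begin{equation}\label{circ}
D(\omega)=-L(\omega-\nu)\big(\Theta+O(1/A)\big).
\end{equation}
By Rouch\'e's theorem the circle encloses three eigenfrequencies, counted with multiplicity.

Let $r\le2$. The conditions $\beta^\top\sum x_n(\omega_n-\nu)^jc_n=0$, $0\le j<q$, are $rq=2$ linear equations. Choose a unit solution $x$ supported on these three indices. Taylor's formula gives $\beta^\top G_x=O(\nu^{-q})$ on bounded intervals. So \eqref{obs} forces $\sigma\ge q+1$. This settles all entries of the table except $4$ and $5$.

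For these two entries, $a_1\ne a_2$. Integrating the inverse of \eqref{circ} over the circle gives $\sum c_n\ell_n^\top=-I/L+O(1/A)$. So for each $j$, one of the three indices $n$ satisfies $|(\ell_n)_j|\gtrsim1$. These frequencies are resonant and even. Hence $D(\omega_n)=O(h)$, with off-diagonal entries $O(h^3)$. Since $\ell_n^\top D(\omega_n)=0$, the whole $j$-th column of $D(\omega_n)$ is $O(h^3)$.

If $r=1$, then $\cN$ contains $e_1$ or $\tilde e_2$. Choosing $j$ accordingly gives $m(\omega_n)=O(h^4)$, and Proposition \ref{crit} forces $\sigma\ge5$.

For $(u_2,u_3)$ take $j=1$, and let $v$ steer $\Phi_n$ to zero with $\|v\|\lesssim\omega_n^\sigma$. By \eqref{mom} and Lemma \ref{res}, the row vector
\[
\Xi(\omega)=(\omega-\omega_n)(\beta\hat v(\omega))^\top D(\omega)^{-1}
\]
is entire, and $\Xi(\omega_n)=-\sqrt2\,\omega_n\ell_n^\top$. Cauchy's formula on a rectangle given by Lemma \ref{sine} yields $|\Xi'(\omega_n)|\lesssim\omega_n^\sigma$. Since $\beta^\top e_1=0$, we have $\Xi De_1\equiv0$. Also $D'(\omega_n)=-LI+o(1)$, by \eqref{lead} and Cauchy's estimates. Therefore
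\[
\omega_n\lesssim|\Xi(\omega_n)D'(\omega_n)e_1|=|\Xi'(\omega_n)D(\omega_n)e_1|\lesssim\omega_n^{\sigma-3},
\]
and $\sigma\ge4$.

\subsubsection*{Step 6: proof of (iv)}
Let $a=\max(a_1,a_2)$ and $T<2aL$. Take $e=e_1$ if $a_1>a_2$, and $e=\sqrt3e_2-e_3$ otherwise. Then $\Theta e=e$. By \eqref{lead} and Lemma \ref{sine},
\[
D^{-1}e=-\frac{a\,e}{\sin aL\omega}+O(h)\quad\text{on the lines }\im\omega=\pm\tau_0.
\]
Let $\psi\ne0$ be smooth and supported in $|t|<aL-T/2$, and put $x_n=\hat\psi(\omega_n-\nu)\ell_n^\top e$. The residue theorem, justified by Lemma \ref{sine}(c), gives
\[
G_x(t)=\frac1{2\pi i}\Big(\int_{\R-i\tau_0}-\int_{\R+i\tau_0}\Big)e^{i\omega t}\hat\psi(\omega-\nu)D(\omega)^{-1}e\,d\omega.
\]
Expand $1/\sin aL\omega$ in a geometric series on each line. As $\nu\to\infty$, uniformly on bounded intervals,
\[
G_x(t)=-2a\,e\sum_{j\text{ odd}}e^{i\nu(t-jaL)}\psi(t-jaL)+o(1).
\]
The sum vanishes for $|t|\le T/2$, so the right side of \eqref{obs} tends to zero. On $(0,2aL)$, however, the sum has a fixed positive $L^2$ norm, so $\|x\|_{\ell^2}\gtrsim1$ by Bessel's inequality. Thus \eqref{obs} fails for $\sigma=1$. \qed

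\section{Final comments}\label{sec4}
For a single control, Proposition \ref{crit} characterizes $\sigma$-controllability for every set of parameters. The genericity assumptions enter only when its spectral condition is verified. Some questions remain.
\begin{itemize}
\item \emph{Control times.} The time $T_1$ is sharp, including the endpoint. The time $T_3$ is the infimum for data in $D(\cA)$, but we have not decided the case $T=T_3$. We do not claim that $T_2$ is minimal.
\item \emph{The exponent $5$.} For different speeds we reach $\sigma=5$ itself only with the control $u_1$ and $a_1<a_2$. In the other cases, Step 4 leads to an arithmetic question about the numbers $n_2(n_1-\alpha n_2)$. The exponent in Theorem \ref{main1}, which covers every speed ratio and every direction $B$, is not explicit.
\item \emph{Damping and variable coefficients.} Our proofs use skew-adjointness and an algebraic dispersion relation. They do not cover friction in the adhesive or nonuniform beams.
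\end{itemize}

\begin{thebibliography}{99}
\bibitem{ACGW} M. Akil, Y. Chitour, M. Ghader and A. Wehbe, \emph{Stability and controllability results for a Timoshenko system}, arXiv:1901.03303.
\bibitem{Al} L. Alon, \emph{Generic Laplace eigenfunctions on metric graphs}, arXiv:2203.16111.
\bibitem{AS} K. Ammari and M. Sini, \emph{Boundary control of longitudinal vibrations in composite beams with localized shear connectors}, arXiv:2611.40778.
\bibitem{AI} S. A. Avdonin and S. A. Ivanov, \emph{Families of Exponentials}, Cambridge University Press, 1995.
\bibitem{AT} S. Avdonin and L. de Teresa, \emph{The Kalman condition for the boundary controllability of coupled 1-d wave equations}, arXiv:1902.08682.
\bibitem{Ax} J. Ax, \emph{On Schanuel's conjectures}, Ann. of Math. 93 (1971), 252--268.
\bibitem{BCCSL} G. J. Bautista, R. de A. Capistrano-Filho, B. Chentouf, O. Sierra Fonseca and J. L\'imaco, \emph{Studies on the Rao-Nakra sandwich beam: well-posedness, dynamics, and controllability}, arXiv:2512.18381.
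\bibitem{BCL} G. J. Bautista, R. de A. Capistrano-Filho and J. L\'imaco, \emph{On the controllability of laminated beams with Venttsel-type boundary conditions}, arXiv:2506.22887.
\bibitem{DZ} R. D\'ager and E. Zuazua, \emph{Wave Propagation, Observation and Control in 1-d Flexible Multi-Structures}, Springer, 2006.
\bibitem{DR} S. Dolecki and D. L. Russell, \emph{A general theory of observation and control}, SIAM J. Control Optim. 15 (1977), 185--220.
\bibitem{DM} L. van den Dries and C. Miller, \emph{Geometric categories and o-minimal structures}, Duke Math. J. 84 (1996), 497--540.
\bibitem{HR} S. W. Hansen and R. Rajaram, \emph{Simultaneous boundary control of a Rao-Nakra sandwich beam}, Proc. 44th IEEE Conference on Decision and Control, 2005.
\bibitem{HS} S. W. Hansen and R. D. Spies, \emph{Structural damping in laminated beams due to interfacial slip}, J. Sound Vib. 204 (1997), 183--202.
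\bibitem{Ka} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.
\bibitem{Ve} A. D. Venttsel, \emph{On boundary conditions for multidimensional diffusion processes}, Theory Probab. Appl. 4 (1959), 164--177.
\end{thebibliography}
\end{document}
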